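# Relaxed Non-Anticipativity Constraints and Scenario-Independent Iteration Bounds for Dantzig-Wolfe Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Elderhorst, Romeijnders, Lejeune and Dehghanian (2026) relax the non-anticipativity constraints (NACs) of monotone two-stage stochastic mixed-integer programs and observe that Dantzig-Wolfe (DW) decomposition becomes much faster. We ask how the number of iterations depends on the number of scenarios, with and without this relaxation. We study the unstabilized algorithm that prices every scenario exactly in each iteration and keeps all columns. The bounded first-stage set is fixed, and the tolerance $\varepsilon$ is relative to the range of the costs.

We prove (i) that, for common initial columns, the worst-case iteration count at every tolerance is bounded independently of the number of scenarios if and only if these columns make every first-stage decision feasible in the restricted master problem. For non-increasing recourse on an $n$-dimensional box, relaxed NACs need one such column and equality NACs need all $2^n$ vertices. We prove (ii) that this condition gives $\tilde O(\varepsilon^{-\kappa})$ iterations, where $\kappa=\max\{1,\frac12\min\{n_C,n-1\}\}$ and $n_C$ is the number of continuous first-stage variables. The exponent is sharp for every box of binary and continuous variables. We prove (iii) that without the condition, the worst case grows linearly in the number of scenarios. For $m$ scenarios and the first-stage set $\{0,1\}^n$, relaxing the NACs reduces the worst case from $\Theta(m)$ to $\Theta(\min\{m,1/\varepsilon\})$.

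**Key words:** stochastic programming, column generation, monotonicity, iteration complexity, plateau effect.

## 1 Introduction

Planning problems in energy, production and logistics are often modeled as two-stage stochastic mixed-integer programs (SMIPs) with many scenarios. DW decomposition (Lulli and Sen, 2004) gives each scenario its own copy of the first-stage decision and its own pricing problem. The pricing problems can be solved in parallel, but the iterations cannot. It therefore matters whether more scenarios also require more iterations.

Elderhorst et al. (2026), extending an idea of Singh et al. (2009), weaken or remove NACs when the recourse functions are monotone. They prove that this enlarges the effective domain of the restricted master problem (RMP), and argue that the effect is stronger with many scenarios. Their experiments show large savings, but they give no iteration bounds. We determine the worst-case effect of the relaxation on the number of iterations.

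The mechanism is the following. Under equality NACs, one scenario can block a first-stage decision however small its probability is. That scenario then receives a very large dual price, while the others may receive prices from which they learn nothing. The blocking scenarios are repaired one at a time. Once the effective domain contains all first-stage decisions, a scenario contributes to the gap at most its probability times its cost range. A large gap then forces progress in many scenarios at once.

The general bounds we know do not capture this. DW is Kelley's (1960) method applied to the Lagrangian dual. The bound of Lan (2022) for that method is exponential in the number of multipliers, which grows with the number of scenarios. Klein and Young (2015) prove lower bounds for DW-type methods on packing and covering problems.

For Benders-type methods, Lan (2022) and Zhang and Sun (2022) obtain $O(\varepsilon^{-n})$ iterations using Lipschitz continuity or regularization. Those methods evaluate all scenarios at one common first-stage point, whereas DW sends a different price vector to each scenario. Kothari et al. (2026) address large scenario sets by aggregating NACs, and Ben Amor et al. (2006) accelerate column generation by restricting the dual space. We are not aware of an earlier scenario-independent bound for unstabilized DW decomposition.

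Our contributions, for a fixed first-stage set and the algorithm of Section 2, are these.

- We show that a full initial effective domain is necessary and sufficient for a worst-case bound that is independent of the number of scenarios.
- We determine the exponent of $1/\varepsilon$ in this bound for every box of binary and continuous variables. The upper bound holds for every bounded mixed-integer first-stage set and every choice of optimal dual solutions. It requires neither continuity of the recourse functions nor a bound on the multipliers.
- We show that equality NACs cause linear growth on a newsvendor problem with unique dual solutions. Under basic dual solutions and a natural pricing tie-break, we also prove an explicit plateau for the power distribution model of Elderhorst et al. (2026).

Section 2 describes the algorithm, Section 3 states the bounds, and Section 4 treats the power distribution model. Section 5 concludes. All proofs are in the appendix.

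## 2 DW Decomposition with Relaxed NACs

Consider the SMIP

$$\min_{x\in\mathcal X}\Big\{c^\top x+\sum_{s\in S}p_sv_s(x)\Big\},\qquad \mathcal X=\{x\in\mathbb Z_+^{n_I}\times\mathbb R_+^{n_C}:Ax\ge b\},$$

where $v_s$ is the value function of a mixed-integer linear second-stage problem. Write $n=n_I+n_C$ and $P=\operatorname{conv}(\mathcal X)$.

**Assumption 1.** *The set $S$ is finite, and the probabilities $p_s$ are positive. The set $\mathcal X$ is non-empty. In each scenario, the second stage is feasible for all $x\in\mathcal X$, and the set of feasible pairs of first- and second-stage decisions is bounded.*

Thus $P$ is a polytope, each $v_s$ is bounded, and the pricing problems below have optimal solutions.

### 2.1 The restricted master problem

Following Elderhorst et al. (2026), each scenario has an operator vector $\bowtie_s\in\{\le,\ge,=,\square\}^n$, where $\square$ imposes no restriction. Its NACs are $x_s\bowtie_s\hat x$. Equivalently, $\hat x-x_s$ lies in the cone $C_s=\{h:0\bowtie_s h\}$. The operators must agree with the recourse: $v_s(x)\ge v_s(x')$ whenever $x,x'\in\mathcal X$ and $x\bowtie_s x'$. Equality NACs, for which $C_s=\{0\}$, are always allowed.

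A *column* of scenario $s$ is a point $x\in\mathcal X$ with cost $v_s(x)$. For a set $K_s=\{x^k\}$ of columns, define

$$\bar v_s(x,K_s)=\min\Big\{\sum_k\lambda_kv_s(x^k):\ \lambda\ge0,\ \sum_k\lambda_k=1,\ \sum_k\lambda_kx^k\bowtie_s x\Big\}.$$

Its effective domain is $\operatorname{conv}(K_s)+C_s$. The RMP is

$$\min_{\hat x\in P}\Big\{c^\top\hat x+\sum_{s\in S}p_s\bar v_s(\hat x,K_s)\Big\}.\tag{1}$$

The master problem (MP) allows all columns, and $z^\star$ denotes its value. This value may depend on the operators, but it does not when $P$ is a box (Elderhorst et al., 2026, Theorem 1).

Let $\pi_s$ and $\alpha_s$ be the dual variables of the NACs and the convexity constraint of scenario $s$. Put $\ell_s(x)=(\alpha_s+\pi_s^\top x)/p_s$. The dual of (1) is

$$\max_{(\ell_s)}\ \min_{x\in P}\Big\{c^\top x+\sum_sp_s\ell_s(x)\Big\}\quad\text{s.t.}\quad \ell_s\le v_s\text{ on }K_s,\quad \pi_s^\top h\le0\ \ (h\in C_s),\quad s\in S.\tag{2}$$

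By complementary slackness, any optimal $\hat x$ and $(\ell_s)$ satisfy

$$\ell_s\le\bar v_s(\cdot,K_s)\text{ with equality at }\hat x,\qquad \hat x\in\arg\min_{x\in P}\Big\{c^\top x+\sum_sp_s\ell_s(x)\Big\}.\tag{3}$$

### 2.2 The algorithm

The algorithm starts from finite sets $K_s^1$ for which (1) is feasible. Iteration $t$ computes the RMP value $z_t$ and an optimal dual solution $(\ell_{s,t})$. For every $s$, it then solves the pricing problem

$$\delta_{s,t}=\max_{x\in\mathcal X}\{\ell_{s,t}(x)-v_s(x)\}\ge0,$$

and adds a maximizer to $K_s$ if $\delta_{s,t}>0$. Columns are never removed. The algorithm stops when no column is added. A *run* is any sequence of iterations that follows these rules.

Let $G_t=\sum_sp_s\delta_{s,t}$. The functions $\ell_{s,t}-\delta_{s,t}$ are feasible for the dual of the MP, so

$$0\le z_t-z^\star\le G_t.\tag{4}$$

**Definition 1.** *Let $\Delta_s=\sup_{\mathcal X}v_s-\min_{\mathcal X}v_s$, and define the cost range*

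$$D=\max_{x\in P}c^\top x-\min_{x\in P}c^\top x+\sum_sp_s\Delta_s,$$

*which we assume to be positive. For a given run, $I(\varepsilon)$ is the number of iterations with $G_t>\varepsilon D$.*

Accuracy $\varepsilon D$ is thus certified within $I(\varepsilon)+1$ iterations. Our lower bounds on $I(\varepsilon)$ hold even for the true gap $z_t-z^\star$. Constants in asymptotic notation depend only on $\mathcal X$, and a tilde hides powers of $\log(1/\varepsilon)$.

## 3 The Effects of Relaxing NACs on the Number of Iterations

### 3.1 Bounded reduced costs

**Definition 2.** *Scenario $s$ is* covered *if $P\subseteq\operatorname{conv}(K_s^1)+C_s$.*

Under equality NACs, a scenario is covered only if its initial columns include every vertex of $P$. If all its operators are $\le$ or $\square$ and $0\in\mathcal X$, the single column $0$ covers it. On a box, one corner covers any scenario without equality operators, and the required number of corners doubles with each equality.

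**Proposition 1.** *If scenario $s$ is covered, then $\delta_{s,t}\le\Delta_s$ in every iteration.*

For pure-integer first stages, this already gives a scenario-independent bound.

**Theorem 1.** *Let $\mathcal X$ be finite. Let $k_s\le|\mathcal X|$ be the size of its projection onto the components whose operator in $\bowtie_s$ is not $\square$. Every run satisfies $I(\varepsilon)\le\sum_s(k_s-1)$. If all scenarios are covered, then also*

$$t\,(z_t-z^\star)\le\sum_{\tau\le t}G_\tau\le\sum_sp_s(k_s-1)\Delta_s\qquad\text{for all }t,\tag{5}$$

*and hence $I(\varepsilon)\le(|\mathcal X|-1)\min\{|S|,1/\varepsilon\}$.*

### 3.2 Mixed-integer first stages

With continuous variables, $\mathcal X$ no longer bounds the number of columns. The slopes of the functions $\ell_{s,t}$ can also be arbitrarily large, even in covered scenarios. Define

$$d=\min\{n_C,\,n-1\},\qquad \kappa=\max\{1,\,d/2\}.$$

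**Theorem 2.** *Let $u$ be the number of scenarios that are not covered. For $0<\varepsilon\le\frac12$, every run satisfies*

$$I(\varepsilon)=O\Big(\varepsilon^{-\kappa}\log^{n+2}\tfrac1\varepsilon+u\log^n\tfrac1\varepsilon\Big).$$

In particular, if all scenarios are covered and $n\le3$, then $\tilde O(1/\varepsilon)$ iterations suffice for any number of scenarios.

The proof uses a packing argument from the approximation of convex bodies (Dudley, 1974; Kamenev, 1992), written in the coordinates of Minty (1962). Two further ingredients are needed. Rescaling by the facets of $P$ handles the unbounded slopes at logarithmic cost. In addition, the functions $\ell_{s,t}$ are on average nearly tight at an optimal MP solution. This removes one dimension and gives $n-1$ in place of $n$.

### 3.3 Linear growth without coverage

Write (1) as a linear program, with $P$ described by inequalities. An optimal dual solution is *basic* if it is uniquely determined by the dual constraints that it satisfies with equality, together with its zero entries. The simplex method returns such solutions.

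**Theorem 3.** *Let $K\subseteq\mathcal X$ be finite and non-empty, and let $\bowtie$ be an operator vector with cone $C$. Suppose that $P\not\subseteq\operatorname{conv}(K)+C$. Then there exist $c$ and $\varepsilon_0>0$ with the following property. For any $S$, take $v_s\equiv0$, $\bowtie_s=\bowtie$ and $K_s^1=K$. Every run with basic dual solutions has*

$$z_t-z^\star>\varepsilon_0D\qquad\text{for all }t\le\lceil|S|/n\rceil.$$

Theorems 2 and 3 together give a characterization.

**Corollary 1.** *Fix $\mathcal X$, and let all scenarios use the operators $\bowtie$ and the initial columns $K$. The supremum of $I(\varepsilon)$ over all instances and runs is finite for every $\varepsilon>0$ if and only if $P\subseteq\operatorname{conv}(K)+C$.*

The instance in Theorem 3 is highly degenerate. The following newsvendor problem shows that no rule for selecting among optimal dual solutions can remove the linear growth in general.

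**Proposition 2.** *Let $\mathcal X=[0,1]^n$ and $c^\top x=x_1/2$. Take $m$ equally likely scenarios with*

$$v_s(x)=(s/m-x_1)^+,\qquad K_s^1=\{0,s/m\}\times\{0,1\}^{n-1}.$$

*With the NACs $x_s\le\hat x$, every run stops in its first iteration. With equality NACs, every run has $z_t-z^\star>D/48$ for all $t\le m/4$, and the optimal functions $\ell_{s,t}$ are unique in these iterations.*

Here the traditional algorithm visits the demands in increasing order, one per iteration.

### 3.4 Sharpness of the exponent

**Theorem 4.** *Let $\mathcal X=\{0,1\}^{n_I}\times[0,1]^{n_C}$, and let $\varepsilon>0$ be sufficiently small. There is an instance with non-increasing recourse, NACs $x_s\le\hat x$ and initial column sets containing $0$, on which some run has $z_t-z^\star>\varepsilon D$ for $\Omega(\varepsilon^{-\kappa})$ iterations.*

*If $n_I=0$, this holds for every run. If moreover $n\ge3$, two scenarios suffice, and the conclusion also holds under equality NACs.*

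The two-scenario instance uses well-separated points on a sphere, as does the classical bad example for Kelley's method (Nesterov, 2004, Section 3.3). The second scenario forces the dual solution to visit all these points in turn.

**Corollary 2.** *Consider instances with non-increasing recourse, at most $m\ge2$ scenarios, and initial column sets containing $0$. For sufficiently small $\varepsilon$, the worst case of $I(\varepsilon)$ over these instances and their runs is as follows.*

| First-stage set | NACs $x_s=\hat x$ | NACs $x_s\le\hat x$ |
|---|---|---|
| $\{0,1\}^n$ | $\Theta(m)$ | $\Theta(\min\{m,1/\varepsilon\})$ |
| $[0,1]^n$, $n\ge3$ | $\tilde\Theta(m+\varepsilon^{-(n-1)/2})$ | $\tilde\Theta(\varepsilon^{-(n-1)/2})$ |

In both rows, the two algorithms converge to the same value $z^\star$.

## 4 Case Study: Power Distribution System Resilience

In the model of Elderhorst et al. (2026), $x_i$ indicates whether an adapter is installed at candidate node $i$. The first-stage set is $\mathcal X=\{x\in\{0,1\}^n:\sum_ix_i\le X^{\max}\}$, and every scenario starts from the column $0$. The power loss $v_s$ is non-increasing. It is constant in $x_i$ for $s\in S_i$, the set of scenarios in which node $i$ stays connected to the substation.

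If $s\in S_i$ and $\pi_{s,i}=0$, the adapter at node $i$ does not affect the pricing objective. We say that pricing *omits useless adapters* if it then returns $x_i=0$.

**Proposition 3.** *Consider any instance of this model with equality NACs. If the dual solutions are basic and pricing omits useless adapters, then $\hat x_i=0$ in every feasible RMP solution during iterations $t\le|S_i|$.*

Thus the scenarios in which an adapter is useless delay its use by one iteration each. For example, let three of the 32 branches of a radial feeder be damaged uniformly at random. A node five branches from the substation stays connected with probability $\binom{27}{3}/\binom{32}{3}\approx0.59$. Its adapter is then excluded for about $0.59|S|$ iterations or more.

Now drop the NAC of component $i$ for $s\in S_i$, and relax all others to inequalities. Every scenario is covered. If $n_s$ candidate nodes are disconnected in scenario $s$, Theorem 1 gives

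$$z_t-z^\star\le\frac1t\sum_sp_s\Delta_s\sum_{j=1}^{X^{\max}}\binom{n_s}{j}.$$

The right-hand side is an expectation, so it stays bounded as more scenarios are sampled.

These results are consistent with the plateau that Elderhorst et al. (2026) observe for equality NACs. They do not predict their running times, since that implementation is asynchronous and our constants are large.

## 5 Conclusion

For a fixed first-stage set and a fixed relative tolerance, the initial effective domain decides whether the worst-case number of DW iterations grows with the number of scenarios. Relaxed NACs can make this domain complete with one column per scenario, whereas equality NACs need every vertex.

Our bounds count iterations for solving the MP. They do not bound the work per iteration or the size of a branch-and-bound tree, and their constants can be exponential in $n$. The lower bounds with continuous variables use prescribed initial columns in addition to $0$. We leave open the exact logarithmic factors and the extension to asynchronous pricing.

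## 6 Appendix: Proofs

Unmarked norms are Euclidean.

**Proof of Proposition 1.** Write $x\in\mathcal X$ as $\sum_k\lambda_kx^k+h$, a convex combination of initial columns plus some $h\in C_s$. By (2),

$$\ell_{s,t}(x)\le\sum_k\lambda_k\ell_{s,t}(x^k)\le\sup v_s.$$

Subtracting $v_s(x)$ gives the claim. □

**Proof of Theorem 1.** If two points of $\mathcal X$ differ only in components with operator $\square$, then both $v_s$ and $\ell_{s,t}$ take equal values at them. A new column violates $\ell_{s,t}\le v_s$, so its projection differs from those of all earlier columns. Hence $\delta_{s,t}>0$ in at most $k_s-1$ iterations, which proves the first claim.

Under coverage, Proposition 1 gives the second inequality in (5). The first follows from (4), since $z_t$ is non-increasing. Finally, (5) yields $\varepsilon D\,I(\varepsilon)\le(|\mathcal X|-1)D$. □

The next lemma is the classical packing estimate used for Theorem 2.

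**Lemma 1.** *Let $(y_t,\gamma_t)$ be pairs of vectors with $\|y_t\|\le R$ and $\|\gamma_t\|\le R'$. Suppose that the $y_t$ lie in an affine subspace of dimension at most $k$, and that $(\gamma_t-\gamma_\tau)^\top(y_t-y_\tau)\ge\eta>0$ for all $t\ne\tau$. Then there are at most $(1+2\sqrt{RR'/\eta})^k$ pairs.*

*Proof.* Project $\sqrt{R'/R}\,y_t+\sqrt{R/R'}\,\gamma_t$ orthogonally onto the direction space of the affine subspace, and call the result $w_t$. Then $\|w_t\|\le2\sqrt{RR'}$. The inequality $\|a+b\|^2\ge4a^\top b$ gives $\|w_t-w_\tau\|^2\ge4\eta$. The open balls of radius $\sqrt\eta$ around the $w_t$ are therefore disjoint, and comparing volumes proves the claim. □

**Proof of Theorem 2.** Write $H=\log(1/\varepsilon)$. Throughout, we consider only iterations with $G_t>\varepsilon D$.

*Step 1: productive scenarios.* Fix an optimal MP solution, with consensus decision $x^\star$ and scenario costs $\theta_s\in[\min v_s,\sup v_s]$. Define

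$$a_{s,t}=\theta_s-\ell_{s,t}(x^\star)+\delta_{s,t},\qquad L_{s,t}=\max_P\ell_{s,t}-\min_P\ell_{s,t}.$$

The function $\ell_{s,t}-\delta_{s,t}$ lies below $v_s$ on $\mathcal X$ and is non-increasing along $C_s$. Hence $a_{s,t}\ge0$. By (2), $c^\top x+\sum_sp_s\ell_{s,t}(x)\ge z_t$ on $P$. Evaluating this at $x^\star$ gives

$$\sum_sp_sa_{s,t}\le z^\star-z_t+G_t\le G_t.\tag{6}$$

Let $P$ have $\beta$ vertices, with average $x^\circ$. Then $L_{s,t}\le\beta(\max_P\ell_{s,t}-\ell_{s,t}(x^\circ))$. Moreover,

$$\max_P\ell_{s,t}\le\sup v_s+\delta_{s,t}.\tag{7}$$

We also have $\sum_sp_s\ell_{s,t}(x^\circ)\ge z_t-c^\top x^\circ$ and $z_t\ge\min_Pc^\top x+\sum_sp_s\min v_s$. Combining these inequalities yields

$$\sum_sp_sL_{s,t}\le\beta(D+G_t).\tag{8}$$

Put $\Lambda_s=\Delta_s+D$, so that $\sum_sp_s\Lambda_s\le2D$, and put $\varepsilon'=\varepsilon/(16\beta)$. Call the pair $(s,t)$ *productive* if

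$$\delta_{s,t}\ge\tfrac14a_{s,t}+\varepsilon'(\Lambda_s+L_{s,t}).\tag{9}$$

By (8) and $\varepsilon D<G_t$, we have $\varepsilon\sum_sp_s(\Lambda_s+L_{s,t})\le4\beta G_t$. Together with (6), this shows that the right-hand side of (9) has expectation at most $G_t/2$. Consequently,

$$\sum_{s:\,(s,t)\text{ productive}}p_s\delta_{s,t}\ge G_t/2>\varepsilon D/2.\tag{10}$$

*Step 2: facet coordinates.* In Steps 2–4, fix $s$, omit it from the notation, and consider only productive iterations. Let $x_t$ be the column added in iteration $t$, so that $\ell_t(x_t)=v(x_t)+\delta_t$.

Let $\sigma_1,\dots,\sigma_J$ be the slack functions of the facets of $P$, scaled to have range $[0,1]$ on $P$. By linear programming duality and Carathéodory's theorem,

$$f_t(x):=\max_P\ell_t-\ell_t(x)=\sum_{j=1}^J\mu_{t,j}\sigma_j(x)\qquad(x\in P)$$

for some $\mu_t\ge0$ with at most $n$ non-zero entries. Evaluating at a point with $\sigma_j=1$ and using (9) gives

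$$\mu_{t,j}\le L_t\le\delta_t/\varepsilon'.\tag{11}$$

From (7) we obtain

$$f_t(x_t)\le\Lambda,\qquad f_t(x^\star)\le\Lambda+a_t.\tag{12}$$

*Step 3: moderate reduced costs.* Let $\varepsilon'\Lambda\le\eta\le4\Lambda$. We claim that the number of productive iterations with $\eta\le\delta_t<2\eta$ is

$$O\big(H^{n+1}(\Lambda/\eta)^{d/2}\big).\tag{13}$$

In these iterations, (9) gives $0\le a_t\le8\eta\le32\Lambda$.

Round each $\mu_{t,j}$ up to the nearest element of $\{\Lambda,2\Lambda,4\Lambda,\dots\}$. By (11) and the sparsity of $\mu_t$, only $O(H^n)$ rounded vectors occur. Restrict attention to the iterations with one rounded vector $\bar\mu$, and define

$$\xi(x)=(\bar\mu_j\sigma_j(x))_j,\qquad y_t=\xi(x_t)-\xi(x^\star),\qquad \gamma_t=(-\mu_{t,j}/\bar\mu_j)_j\in[-1,0]^J.$$

Since $\bar\mu_j\le\max\{\Lambda,2\mu_{t,j}\}$, we have $0\le\xi_j(x)\le\max\{\Lambda,2f_t(x)\}$ on $P$. By (12), $\|y_t\|_\infty\le66\Lambda$.

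For two of these iterations, let

$$B_{t\tau}=v(x_\tau)-\ell_t(x_\tau)+\delta_t=v(x_\tau)-\theta+a_t-\gamma_t^\top y_\tau.$$

Then $B_{t\tau}\ge0$ and $B_{\tau\tau}=0$. If $\tau<t$, then $x_\tau$ is a column of the RMP in iteration $t$, so $B_{t\tau}\ge\delta_t\ge\eta$. Subtracting $B_{\tau\tau}=0$ gives

$$B_{t\tau}=a_t-a_\tau-(\gamma_t-\gamma_\tau)^\top y_\tau.$$

Therefore, for $t\ne\tau$ and any $\rho_t,\rho_\tau\in[\frac{17}{18},1]$,

$$\begin{aligned}(\gamma_t-\gamma_\tau)^\top(\rho_ty_t-\rho_\tau y_\tau)&=\rho_tB_{\tau t}+\rho_\tau B_{t\tau}+(\rho_t-\rho_\tau)(a_t-a_\tau)\\&\ge\tfrac{17}{18}\eta-\tfrac8{18}\eta=\tfrac12\eta.\end{aligned}\tag{14}$$

We use (14) in two ways. First take all $\rho_t=1$. The integer components of $x_t$ take $O(1)$ values. For each value, the $y_t$ lie in an affine subspace of dimension at most $n_C$. Lemma 1 bounds the number of iterations by $O((\Lambda/\eta)^{n_C/2})$.

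Second, (14) with $\rho_t=\rho_\tau=1$ shows that at most one iteration has $\|y_t\|_\infty<r_0:=\eta/(4J)$. Put $r_i=(18/17)^ir_0$. For every other iteration, choose $i$ with $r_i\le\|y_t\|_\infty<r_{i+1}$, and set $\rho_t=r_i/\|y_t\|_\infty$. Only $O(H)$ values of $i$ occur.

Each point $\rho_ty_t$ lies in the linear span of $\xi(P)-\xi(x^\star)$, which has dimension at most $n$. It also lies in one of the $2J$ hyperplanes on which a coordinate equals $\pm r_i$. These hyperplanes miss the origin. The points $\rho_ty_t$ thus lie in $O(H)$ affine subspaces of dimension at most $n-1$, and Lemma 1 gives the bound $O(H(\Lambda/\eta)^{(n-1)/2})$.

Taking the better of the two bounds and summing over $\bar\mu$ proves (13).

*Step 4: large reduced costs.* We claim that only $O(H^n)$ productive iterations have $\delta_t>4\Lambda$. Round each $\mu_{t,j}/\delta_t$ up to the nearest number $2^i/(4J)$ with integer $i\ge0$. By (11), only $O(H^n)$ rounded vectors occur.

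Suppose that $\tau<t$ have the same rounded vector. Then $\mu_{t,j}/\delta_t\le2\mu_{\tau,j}/\delta_\tau+1/(4J)$ for all $j$. By (12),

$$\frac{f_t(x_\tau)}{\delta_t}\le\frac{2f_\tau(x_\tau)}{\delta_\tau}+\frac14<\frac34.$$

On the other hand, $\ell_t(x_\tau)\le v(x_\tau)$ implies

$$f_t(x_\tau)\ge\ell_t(x_t)-\ell_t(x_\tau)\ge\delta_t-\Lambda>\tfrac34\delta_t.$$

This contradiction proves the claim.

*Step 5: counting iterations.* By Proposition 1, only uncovered scenarios can have $\delta_{s,t}>4\Lambda_s$. By Step 4, at most $O(uH^n)$ iterations contain a productive pair of this kind.

For each $s$, sum (13) over the $O(H)$ values $\eta=2^i\varepsilon'\Lambda_s\le4\Lambda_s$, $i\ge0$, with weights $2\eta$. Since $(\eta/\Lambda_s)^{1-d/2}=O(\varepsilon^{1-\kappa})$, we obtain

$$\sum_{\substack{t:\,(s,t)\text{ productive}\\ \delta_{s,t}\le4\Lambda_s}}\delta_{s,t}=O\big(\Lambda_sH^{n+2}\varepsilon^{1-\kappa}\big).$$

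Multiplying by $p_s$ and summing over $s$ gives a total of $O(DH^{n+2}\varepsilon^{1-\kappa})$. By (10), each remaining iteration contributes more than $\varepsilon D/2$ to this total. There are therefore $O(H^{n+2}\varepsilon^{-\kappa})$ of them. □

**Proof of Theorem 3.** The polyhedron $R=\operatorname{conv}(K)+C$ misses a point of $P$. By separation, some $c$ satisfies $\min_Pc^\top x<\min_Rc^\top x$. Define $\varepsilon_0$ so that the difference equals $2\varepsilon_0D$. The MP value is $\min_Pc^\top x$, while $z_t\ge\min_Rc^\top x$ as long as some scenario has only its initial columns.

In a basic dual solution, the non-zero vectors $\pi_s$ are linearly independent. Indeed, suppose that $\sum_s\omega_s\pi_s=0$, and multiply each $(\pi_s,\alpha_s)$ by $1+\omega_s$. Zero entries stay zero. Tight column constraints stay tight, because all column costs vanish. The dual constraints of $\hat x$ are unaffected, because they involve the $\pi_s$ only through their sum. Uniqueness forces $\omega_s=0$ whenever $\pi_s\ne0$.

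A scenario with $\pi_s=0$ has $\ell_s\equiv0$ by (3) and receives no column. Hence at most $n(t-1)$ scenarios have received a column before iteration $t$. This number is less than $|S|$ for $t\le\lceil|S|/n\rceil$. □

**Proof of Proposition 2.** With relaxed NACs, $\bar v_s(\cdot,K_s^1)=v_s$ on $P$. Then (3) gives $\delta_{s,1}=0$ for all $s$.

Now consider equality NACs. Let $F(x_1)=x_1/2+\frac1m\sum_s(s/m-x_1)^+$ be the true objective. Its derivative is $\lfloor mx_1\rfloor/m-\frac12$ almost everywhere. We show by induction that, at the start of iteration $t\le m/4$, each scenario $s<t$ has received one column, with $x_1=1$, and no other column has been added.

Scenario $t$ forces $\hat x_1\le t/m$. Since the $v_s$ are convex, the RMP value is at least $F(t/m)$. The point $\hat x=(t/m,\frac12,\dots,\frac12)$ attains this value. Indeed, for $s<t$ it lies in the interior of the convex hull of the zero-cost columns, because the required weight on the new column lies in $(0,\frac14]$.

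For $s\ne t$, the function $\bar v_s$ coincides near $\hat x$ with an affine piece of $v_s$. By (3), $\ell_{s,t}$ is that piece, so $\delta_{s,t}=0$. Since $\hat x$ is interior to $P$, (3) also gives $c+\sum_sp_s\nabla\ell_{s,t}=0$. Therefore

$$\ell_{t,t}(x)=(m/2-t)(x_1-t/m).$$

This function has positive slope, so scenario $t$ receives a column with $x_1=1$. This completes the induction. Finally, $D\le\frac32$ and

$$z_t-z^\star\ge F(t/m)-F(\tfrac12)>\int_{1/4}^{1/2}(\tfrac12-x_1)\,dx_1=\tfrac1{32}\ge\tfrac{D}{48}.\qquad\square$$

**Proof of Theorem 4.** We distinguish four cases.

*Case 1: $n_I\ge1$ and $\kappa=1$.* Let $x_1$ be binary. Take $m\le1/(4\varepsilon)$ equally likely scenarios with

$$c^\top x=(1-\tfrac1{2m})x_1,\qquad v_s(x)=1-x_1,\qquad K_s^1=\{0\}.$$

Suppose that only the scenarios $s<t$ have received a column. Choose $\ell_{t,t}(x)=1-x_1/2$ and $\ell_{s,t}=v_s$ for $s\ne t$. This solution of (2) has value $1$, as does $\hat x=0$, so both are optimal. Only scenario $t$ receives a column. Since $D<2$, we have $z_t-z^\star=1/(2m)>\varepsilon D$ for all $t\le m$. Take $m=\lfloor1/(4\varepsilon)\rfloor$.

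*Case 2: $n_I=0$ and $n\le2$.* Take $m=\lfloor1/(11\varepsilon)\rfloor$ equally likely scenarios and $c^\top x=(1-\frac1{2m})x_1$. With $d_s=s/(4m)$ and $e_1$ the first unit vector, let

$$v_s(x)=1-x_1+\frac{(x_1-d_s)^+}{4m},\qquad K_s^1=\{0,d_se_1\}.$$

Suppose that exactly the scenarios $s<t$ have received a column, each with $x_1=1$. For $s\ge t$, we have $\bar v_s(x)=1-\min\{x_1,d_s\}$ on $P$. For $s<t$, we have $\bar v_s\ge v_s$, with equality near $\hat x=(d_t,\frac12,\dots,\frac12)$.

Near $\hat x$, the convex RMP objective thus depends only on $x_1$. Its left slope is $-\frac1{2m}+\frac{t-1}{4m^2}<0$. Its right slope is larger by $1/m$ and hence positive. So $\hat x$ is optimal.

As in the previous proof, (3) gives $\delta_{s,t}=0$ for $s\ne t$ and determines $\ell_{t,t}$. Its gradient is $(-\frac12-\frac{t-1}{4m})e_1$, and this slope exceeds both slopes of $v_t$. Scenario $t$ therefore receives a column with $x_1=1$, and the induction continues.

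The true objective has slope at most $-1/(4m)$ in $x_1$, and $d_t\le\frac14$. Since $D<2$, every run has $z_t-z^\star\ge3/(16m)>\varepsilon D$ for all $t\le m$.

*A construction for Cases 3 and 4.* Rescale the continuous variables to $[-4,4]$, and let $o$ be the least point of $\mathcal X$, which is the image of $0$. Take $c=(8,\dots,8)$ and two equally likely scenarios.

Each scenario is given by a finite list of pairs $(x,\varphi)$ with distinct points $x\in\mathcal X$. The list contains $(o,5n)$, and all its other pairs have $|\varphi|\le2$. Define

$$v_s(x')=\min\{\varphi-c^\top x:\ (x,\varphi)\text{ listed},\ x\le x'\}.$$

This is a non-increasing value function of a binary program that selects one pair, and $D=O(1)$.

Call a list *consistent* if $\varphi'-\varphi\le8\|x'-x\|_1$ for all listed pairs with $x\le x'$. Pairs involving $o$ satisfy this automatically. For a consistent list, $v_s(x)=\varphi-c^\top x$ at every listed point.

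Suppose that $\ell(x)=\alpha+(g-c)^\top x$ with $\|g\|_\infty\le1$. Then $\ell$ is strictly decreasing in each component. The pricing solutions for a consistent list are therefore exactly the listed points that minimize $\varphi-g^\top x$.

In both cases below, we obtain a gap of at least $\eta/4$ for a parameter $\eta\le\frac14$. Taking $\eta$ to be a sufficiently large constant multiple of $\varepsilon$ then proves the theorem.

*Case 3: $n_I=0$ and $n\ge3$.* Choose $Q=\Omega(\eta^{-(n-1)/2})$ unit vectors $g_1,\dots,g_Q$ with $g_t^\top g_\tau\le1-2\eta$ for $t\ne\tau$. Choose a generic unit vector $b>0$, and order the $g_t$ so that $b^\top(g_t-g_{t+1})\ge\omega$ for some $\omega\in(0,1]$.

Let $\Gamma=\operatorname{conv}\{g_1,\dots,g_Q\}$, with support function $h$. Write $\Gamma=\{g:f^\top g\le h(f),\ f\in\Phi\}$ for a finite set $\Phi$ of unit vectors. By Hoffman's (1952) error bound, some $\chi>0$ satisfies

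$$\max_{f\in\Phi}(f^\top g-h(f))^+\ge\chi\operatorname{dist}(g,\Gamma)\qquad\text{for all }g.$$

Set $\lambda_t=\frac12\min\{\eta,\chi\}(\omega/5)^{t-1}$, $\rho=\lambda_Q$ and $\sigma=\omega/4$. Define the affine functions

$$q_t(g)=(b-\sigma g_t)^\top(g-g_t),\qquad A_0(g)=\rho\,b^\top g,\qquad A_t(g)=A_0(g)-\lambda_tq_t(g).$$

Since $q_t(g)=b^\top(g-g_t)+\sigma(1-g_t^\top g)$, we have

$$q_t(g_t)=0,\qquad q_\tau(g_t)<0\ \ (\tau<t),\qquad \omega\le q_\tau(g_t)\le3\ \ (\tau>t).\tag{15}$$

The two lists are as follows.

- Scenario 1 starts with $(o,5n)$, $(0,0)$ and $(2f,2h(f))$ for $f\in\Phi$. Its other pairs are $(\rho b,-\eta)$ and $(g_t,1-2\eta)$ for $t=1,\dots,Q$.
- Scenario 2 contains $(o,5n)$ and, for $t=0,\dots,Q$, the pair $(x,\varphi)$ defined by $\varphi+g^\top x\equiv A_t(g)$. It starts with $o$ and the pairs of $A_0$ and $A_1$.

Both lists are consistent. In the first, the points other than $o$ form three groups, with norms at most $\frac18$, equal to $1$, and equal to $2$. Between groups, distances exceed $\frac12$ and values differ by at most $4$. In the first group, $0\le\rho b$ and $\varphi$ decreases. In the second, $\varphi$ is constant, and in the third it is 1-Lipschitz.

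In the second list, compare the pair of $A_t$, $t\ge1$, with that of $A_\tau$, where $\tau>t$ or $\tau=0$. The values differ by at most $\frac54\cdot\frac65\lambda_t=\frac32\lambda_t$. The points are at least $(\frac34-\frac54\cdot\frac15)\lambda_t=\frac12\lambda_t$ apart.

We show by induction that iteration $t<Q$ adds $(g_t,1-2\eta)$ to scenario 1 and the pair of $A_{t+1}$ to scenario 2. Consider an iteration $t\le Q$. Over the current columns of the respective scenarios, put

$$F_1(g)=\min(\varphi-g^\top x),\qquad F_2(g)=\min(\varphi+g^\top x).$$

The separation of the $g_\tau$ gives $F_1(g_t)=0$, and (15) gives $F_2(g_t)=\rho\,b^\top g_t$. The column $o$ attains neither minimum.

Let $g$ be arbitrary, with projection $\bar g$ onto $\Gamma$. The initial columns give $F_1(g)\le-2\chi\|g-\bar g\|$. Averaging $A_0$ and $A_t$ with weights $1-\rho/\lambda_t$ and $\rho/\lambda_t$ gives $F_2(g)\le\rho\,b^\top g_t-\rho\sigma(1-g_t^\top g)$. Hence

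$$F_1(g)+F_2(g)\le\rho\,b^\top g_t-\rho\sigma(1-g_t^\top\bar g)-(2\chi-\rho\sigma)\|g-\bar g\|.$$

Since $\|\bar g\|\le1$ and $\rho\sigma<2\chi$, the vector $g_t$ is the unique maximizer of $F_1+F_2$.

Under equality NACs, the constraint $\hat x\in P$ is redundant. Without it, the dual maximizes $\frac12(F_1+F_2)$, where $g$ corresponds to

$$\ell_1(x)=F_1(g)+(g-c)^\top x,\qquad \ell_2(x)=F_2(g)+(-g-c)^\top x.\tag{16}$$

Thus $z_t=\rho\,b^\top g_t/2$. By complementary slackness, an optimal $\hat x$ is a convex combination of columns of scenario 2 other than $o$. These have norm at most $3\lambda_1$, so $\hat x$ is interior to $P$.

For $g=g_t$, both functions in (16) are decreasing. They are therefore also dual feasible under the relaxed NACs, and the same $\hat x$ is optimal there. For either type of NACs, (3) at this interior point forces every optimal dual solution to have the form (16), and hence $g=g_t$.

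In scenario 1, the pricing objective $\varphi-g_t^\top x$ equals $-2\eta$ at $g_t$. It is at least $-3\eta/2$ at $\rho b$ and non-negative at all other listed points. In scenario 2, pricing maximizes $\lambda_\tau q_\tau(g_t)$. By (15) and $3\omega/5<\omega$, the unique maximizer for $t<Q$ is $\tau=t+1$. This completes the induction.

The point $\rho b$ appears in both lists, with values $-\eta$ and $0$. Hence $z^\star\le-\eta/2$, whereas $z_t\ge-\rho/2\ge-\eta/4$ for all $t\le Q$.

*Case 4: $n_I\ge1$ and $n_C\ge3$.* Write $x=(w,y)$, with $w$ binary and $y$ continuous. Choose $Q=\Omega(\eta^{-n_C/2})$ points $g_t$ in the unit ball of $\mathbb R^{n_C}$ with $\|g_t-g_\tau\|^2\ge2\eta$ for $t\ne\tau$.

Both scenarios start with $(o,5n)$ and $((0,0),0)$. Scenario 2 has no other pairs. With $\zeta=\eta/(16n)$, scenario 1 also has

$$\big((0,\zeta\mathbf 1),\,-\eta\big)\qquad\text{and}\qquad\big((e_1,2g_t),\ 1+\|g_t\|^2-2\eta\big),\quad t=1,\dots,Q.$$

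The lists are consistent. The value $\varphi$ decreases from $(0,0)$ to $(0,\zeta\mathbf 1)$, increases by at most $2$ when $w$ changes, and is 1-Lipschitz among the points with $w=e_1$.

In iteration $t\le Q$, choose

$$\ell_1(x)=(1-\|g_t\|^2)w_1+g_t^\top y-c^\top x,\qquad \ell_2(x)=-g_t^\top y-c^\top x.$$

At $(e_1,2g_\tau)$, we have $v_1-\ell_1=\|g_t-g_\tau\|^2-2\eta$. If only the columns with $\tau<t$ have been added, this solution is feasible for (2) and has value $0$. It is optimal because $\hat x=(0,0)$ also has value $0$.

At $(0,\zeta\mathbf 1)$, we have $v_1-\ell_1>-2\eta$. The iteration therefore adds only the column $(e_1,2g_t)$. By induction, $z_t=0$ for all $t\le Q$. The decision $(0,\zeta\mathbf 1)$ shows that $z^\star\le-\eta/2+4\zeta n_C\le-\eta/4$. □

**Proof of Corollary 2.** The column $0$ covers every scenario under the NACs $x_s\le\hat x$. The upper bounds thus follow from Theorems 1 and 2. For $\{0,1\}^n$, the lower bounds follow from Theorem 3 with $K=\{0\}$, and from Case 1 above with $\min\{m,\lfloor1/(4\varepsilon)\rfloor\}$ scenarios. For $[0,1]^n$, they follow from Proposition 2 and Theorem 4. □

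**Proof of Proposition 3.** Let $U_t$ consist of the scenarios in $S_i$ all of whose columns have $x_i=0$ at the start of iteration $t$. Initially, $U_1=S_i$.

For $s\in U_t$, the variable $\pi_{s,i}$ has coefficient zero in every column constraint of the dual. It appears only in the constraint of $\hat x_i$, through $\sum_s\pi_{s,i}$. If two of these variables were non-zero, raising one and lowering the other by the same amount would preserve all tight constraints and all zero entries. A basic dual solution therefore has $\pi_{s,i}\ne0$ for at most one $s\in U_t$.

In all other scenarios of $U_t$, pricing returns $x_i=0$. Hence $|U_{t+1}|\ge|U_t|-1$, and $U_t\ne\emptyset$ for $t\le|S_i|$. The equality NAC of any scenario in $U_t$ forces $\hat x_i=0$. □
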